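# THE STABILITY CONSTANT OF MAXIMUM SMOOTHED LIKELIHOOD ESTIMATION FOR INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

Eggermont and LaRiccia based their analysis of maximum smoothed likelihood estimation on an $L^1$ stability inequality. They proved it for a bounded domain and a smoothing kernel bounded below by some $\theta>0$, and conjectured that these assumptions are unnecessary. We settle this for their box smoothers with bandwidth $h$ and $0\le\theta\le h^2$, when the true density on $[0,1]^d$ is positive and Lipschitz and the kernel of the integral equation is positive and $C^r$. For $d\le2$ the inequality holds with a constant of order $h^2$, even if $\theta=0$. For $d\ge3$ the stability constant is at least of order $\theta\log^{4/(d-2)}(eh^2/\theta)$, and at least $\exp(-Ch^{-(d-2)/(2d+2r)})$. For every nonuniform density, a Baire generic kernel shows that these bounds cannot be improved. The loss is visible in the estimator. For $d\ge3$, $\theta=0$, smooth kernels and $h=n^{-a}$ with $0<a<1/2$, its distance from the infinite sample solution is $O((\log n)^{-4/(d-2)})$ a.s., and this rate is sharp in the same sense. On the real line the stability constant can be zero.

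*Key words and phrases.* Maximum smoothed likelihood, integral equation of the first kind, stability, Poincaré inequality, lower bounds.

## 1. Introduction

We study the recovery of a probability density function (pdf) $f^*$ on $\Omega$ from independent observations $X_1,\dots,X_n$ with density

$$g(x)=\mathcal Kf^*(x)=\int_\Omega k(x,y)f^*(y)\,dy,\qquad x\in\Sigma.\tag{1.1}$$

Let $S$ be a symmetric smoothing operator with kernel $s_h$, and put $\mathcal Nf=\exp(S\log f)$. The estimator $f^n$ of Eggermont and LaRiccia (1995), cited below as EL, minimizes

$$L_n(f)=-\int_\Sigma\log\mathcal{KN}f\,dG_n+\int_\Omega f\tag{1.2}$$

over $f\ge0$, where $G_n$ is the empirical distribution. It is computed by the NEMS algorithm, a nonlinear version of the smoothed EM algorithm of Silverman, Jones, Wilson and Nychka (1990). Replacing $dG_n$ by $g\,dx$ gives a functional $L_\infty$ with minimizer $f_S$.

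The convergence theorems of EL rest on their inequality (1.16): for every pdf $f$,

$$L_\infty(f)-L_\infty(f_S)\ge\frac12\Big\{\int_\Sigma\sqrt{\frac g{\mathcal{KN}f_S}}\,\big|\mathcal K(\mathcal Nf-\mathcal Nf_S)\big|\Big\}^2+c_S\|f-f_S\|_1^2.\tag{1.3}$$

Their constant is $c_S=\frac18|\Omega|\inf s_h$. To make it positive they take $\Omega$ bounded and add a constant $h^2/|\Omega|$, which we call the *floor*, to a local smoothing kernel. Directly after (1.16) they conjecture that these assumptions are not needed.

We determine how far the constant can be improved when $f^*$ is positive and Lipschitz and $\Omega$ is a cube. In dimensions one and two the floor can be dropped at no cost in order. From dimension three on, the worst-case constant exceeds the floor only by an explicit logarithmic factor, until the floor becomes exponentially small in a power of $1/h$. We find that power as well.

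This has statistical consequences. With the floor and $h=(\log\log n/n)^{1/6}$, Theorem 2.2 of EL gives $\|f^n-f_S\|_1=O(h)$ a.s. Without the floor, for $d\ge3$, the sharp worst-case rate over $C^\infty$ kernels is $(\log n)^{-4/(d-2)}$.

The role of the dimension is as follows. As $h\to0$, smoothing acts like the roughness penalty of Good and Gaskins (1971), and $\log f_S$ turns out to be bounded in $H^1$, up to a bounded term. For $d\le2$ this forces a Poincaré inequality with weight $f_S$. For $d\ge3$ it allows $f_S$ to be exponentially small on a tiny spherical shell, so that the mass inside is almost decoupled from the rest. We show that a small perturbation of the kernel produces such a minimizer, with $f^*$ unchanged.

The method was developed further by Eggermont and LaRiccia (1997) and Eggermont (1999), and was carried over to finite mixtures by Levine, Hunter and Chauveau (2011). For the latter model Du Roy de Chaumaray, Levine and Marbac (2025) obtain rates through a related $L^1$ inequality, again assuming a smoothing kernel bounded below. Caprio and Johansen (2024) connect the speed of EM with functional inequalities. We know of no earlier improvement of the order of $c_S$ in (1.3), and of no earlier example limiting it.

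Several of our tools are borrowed. The decomposition in Section 3 comes from Section 4 of EL. The estimate for $\log f_S$ is a nonlocal form of the logarithmic estimate of Moser (1961). Lemma 4.3 is in the spirit of the weak Poincaré inequalities of Röckner and Wang (2001). The sensitivity of weakly coupled wells to small perturbations is familiar for Schrödinger operators [see Simon (1985)].

## 2. Summary of assumptions and results

Except in Theorem 2.5, we take $\Omega=\Sigma=[0,1]^d$ and assume that

$$f^*\text{ is a strictly positive, Lipschitz continuous pdf on }\Omega.\tag{2.1}$$

For $r\in\{0,1,\dots,\infty\}$, let $\mathbb K_r$ be the set of strictly positive $k\in C^r(\Sigma\times\Omega)$ with $\int k(x,y)\,dx=1$ for all $y$. The minimal conditions of EL correspond to $r=0$, and their stronger condition to $r=\max(2,d)$.

With the $C^r$ topology, $\mathbb K_r$ is a Baire space. A statement holds for *generic* $k$ if it holds on a dense $G_\delta$ set, which may depend on $f^*$ and on the sequences in the statement. Generic kernels give injective operators (Lemma 5.1), so our examples are identifiable.

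Functions on $\Omega$ are extended to be even and 2-periodic in each coordinate. With $Z$ uniform on $[-1,1]^d$, put

$$T\varphi(y)=\mathbf E\varphi(y+hZ),\qquad \mathcal E\varphi=\int_\Omega\varphi,\qquad S=(1-\theta)T+\theta\mathcal E,\tag{2.2}$$

where $0<h\le\frac14$ and $0\le\theta\le h^2$. The kernel of $S$ is symmetric, is at most $h^{-d}$ and has infimum $\theta$. The smoother of EL is the case $\theta=h^2$.

The *stability constant* is

$$\mathfrak c(k,S)=\inf_{f\ne f_S}\frac{\delta(f)}{\|f-f_S\|_1^2},\qquad \delta(f)=L_\infty(f)-L_\infty(f_S),\tag{2.3}$$

the infimum being over pdfs. Any $c_S$ admissible in (1.3) is at most $\mathfrak c(k,S)$. Conversely, averaging (2.3) with the case $c_S=0$ of (1.3) gives (1.3) with the constants $\frac14$ and $\frac12\mathfrak c(k,S)$. For $d\ge3$ and $r<\infty$ we write

$$\beta=\frac4{d-2},\qquad\gamma=\frac{d-2}{2(d+r)},\qquad\Theta(S)=\theta\log^\beta(eh^2/\theta),$$

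with $\Theta(S)=0$ if $\theta=0$.

**THEOREM 2.1.** *Let $k\in\mathbb K_r$, $r<\infty$. There are $C,h_0>0$, depending on $k$, $r$ and $f^*$, such that the following hold for $h\le h_0$ and $0\le\theta\le h^2$.*

(a) *If $d\le2$, then (1.3) holds with $c_S=h^2/C$.*

(b) *If $d\ge3$, then (1.3) holds with $c_S=\exp(-Ch^{-\gamma})$. Moreover, $\mathfrak c(k,S)\ge\Theta(S)/C$.*

The next theorem says that none of the three constants $C$ can be replaced by a prescribed quantity tending to zero, however slowly.

**THEOREM 2.2.** *Let $f^*$ be nonuniform and $r<\infty$. Let $S_j$ be smoothers of the form (2.2) with $h_j\to0$, and let $a_j>0$. Suppose that either*

(a) *$h_j^2/a_j\to0$, or*

(b) *$d\ge3$, $\Theta(S_j)/a_j\to0$ and $h_j^\gamma\log a_j\to0$.*

*Then $\liminf_j\mathfrak c(k,S_j)/a_j=0$ for generic $k\in\mathbb K_r$.*

For $d\ge3$ and $\theta=o(h^2)$ we may take $a_j=h_j^2$. Thus a constant of order $h^2$ for all kernels requires a floor of the order chosen by EL. For $\theta=0$ and any positive $\eta(h)\to0$, a generic kernel has $\mathfrak c(k,T)\le\exp(-\eta(h)h^{-\gamma})$ along a sequence $h\to0$.

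**THEOREM 2.3.** *Let $S_n$ be of the form (2.2), with $n^{\alpha-1/2}\le h_n\le n^{-\alpha}$ for some $\alpha>0$ and all large $n$. Put $e_n=\|f^n-f_{S_n}\|_1$, and let $\varepsilon>0$.*

(a) *If $d\le2$ and $k\in\mathbb K_\infty$, then $e_n=O\big(n^\varepsilon(nh_n^2)^{-1/2}\big)$ a.s.*

(b) *If $d\ge3$ and $k\in\mathbb K_\infty$, then*

$$e_n=O\big(\min\{(\log n)^{-\beta},\ n^\varepsilon(n\theta_n)^{-1/2}\}\big)\quad a.s.$$

(c) *Let $d\ge3$, let $f^*$ be nonuniform, let $\theta_n\le n^{-\alpha}h_n^2$ and let $0<\eta_n\to0$. For generic $k\in\mathbb K_\infty$, almost surely,*

$$e_n>\eta_n\min\{(\log n)^{-\beta},\ (\log n)^{-\beta/2}(n\theta_n)^{-1/2}\}\quad\text{for infinitely many }n.$$

In the range of (c), then, the worst-case sampling error is governed by the floor, and it is logarithmic once $\theta_n\le1/n$. A small stability constant also slows the algorithm.

**PROPOSITION 2.4.** *For each $k\in\mathbb K_0$ and each $S$, there is a pdf $f_1\ne f_S$, bounded away from zero, whose NEMS iterates for $L_\infty$ satisfy*

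$$\|f_{p+1}-f_S\|_1\ge\tfrac12\|f_1-f_S\|_1\qquad\text{for all }p\le\frac1{16\,\mathfrak c(k,S)}.$$

Finally, boundedness of $\Omega$ cannot be dropped, even for $d=1$.

**THEOREM 2.5.** *Let $\Omega=\mathbb R$, $\Sigma=[0,1]$ and $S=T$. There is a normal density $f^*$ with the following property. For every small $h$ there is a smooth normalized kernel $k$, with $\frac12\le k\le2$ and bounded derivatives, such that $\mathcal K$ is injective, $f_S$ exists and $\mathfrak c(k,T)=0$.*

Our negative results concern the worst case. They do not assert instability for a particular kernel, such as a convolution kernel, and Theorem 2.3 does not address the bias $f_S-f^*$.

The proofs occupy Sections 3–6. Two lemmas on the smoothers, which use no other result of the paper, are deferred to Section 7. Unless we say otherwise, $c$ and $C$ denote positive constants independent of $h$, $\theta$, $n$ and the competing pdf $f$.

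## 3. The minimizer and the NEMS algorithm

Here we construct the minimizer without using a floor, and prove Proposition 2.4. Let $G$ be any probability measure on $\Sigma$, and let $L$ be (1.2) with $G$ in place of $G_n$. Since $\mathcal N$ is homogeneous, it suffices to minimize over pdfs. The NEMS iteration is $f_{p+1}=\Phi(f_p)$, where

$$\Phi(f)=S\big(\mathcal Nf\cdot\mathcal K^*(dG/\mathcal{KN}f)\big)\tag{3.1}$$

and $\mathcal K^*$ is the adjoint of $\mathcal K$. We write $V_S\varphi=S(\varphi^2)-(S\varphi)^2$ for the local variance, and note that $V_S\varphi\ge(1-\theta)V_T\varphi$.

**LEMMA 3.1.** *Let $k\in\mathbb K_0$. The map $\Phi$ has a positive continuous fixed point $f_0$. Put $\nu=\mathcal Nf_0$ and $F=\nu\,\mathcal K^*(dG/\mathcal K\nu)$, so that $F$ is a pdf and $SF=f_0$. For a pdf $f$, put $v=f/f_0$ and $u_f=\mathcal{KN}f/\mathcal K\nu-1$. Then*

$$L(f)-L(f_0)=\int\{u_f-\log(1+u_f)\}\,dG+B(f),\tag{3.2}$$

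*where*

$$B(f)=-\int u_f\,dG=\int F\,(Sv-\mathcal Nv)\ge\int F\,V_S\sqrt v\ge\theta\operatorname{Var}_{f_0}\sqrt v.\tag{3.3}$$

*Any such fixed point is the unique minimizer of $L$. For fixed $S$, it depends continuously in $L^1$ on $k$, both when $G$ is fixed and when $dG=\mathcal Kf^*dx$. The map $k\mapsto\mathfrak c(k,S)$ is positive and upper semicontinuous.*

PROOF. If $\theta>0$, then $\Phi$ maps the set of continuous pdfs with $\theta\le f\le h^{-d}$ continuously into itself. Its image is equicontinuous, because $T$ maps bounded functions to Lipschitz functions. Schauder's theorem gives a fixed point.

Now fix $h$ and let $\theta\to0$. By Jensen's inequality, these fixed points satisfy

$$\log f_0\ge S^2\log f_0-\log(\max k/\min k).$$

Choose $j$ so that the kernel of $T^{2j}$ is bounded away from zero. Iterating $j$ times and evaluating at a minimum point of $f_0$ gives $\int(\log f_0-\min\log f_0)\le C_h$. Since $f_0\ge\frac12$ on a set of measure at least $h^d/2$, the fixed points are bounded away from zero uniformly in $\theta$. They are therefore equicontinuous, and any limit point is a fixed point for $\theta=0$.

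Since $\mathcal Nf=\nu\,\mathcal Nv$, we have $\int(1+u_f)\,dG=\int F\mathcal Nv$, while $\int F\,Sv=1$. This proves (3.2) and the identity in (3.3). The first inequality in (3.3) follows from $\mathcal Nv\le(S\sqrt v)^2$. For the second, use $\operatorname{Var}_{f_0}\varphi=\int FV_S\varphi+\operatorname{Var}_F(S\varphi)$ and

$$\operatorname{Var}_F(S\varphi)=(1-\theta)^2\operatorname{Var}_F(T\varphi)\le(1-\theta)^2\operatorname{Var}_{TF}\varphi\le(1-\theta)\operatorname{Var}_{f_0}\varphi .$$

The usual Hellinger inequalities give

$$\operatorname{Var}_{f_0}\sqrt v=1-\Big(\int\sqrt{ff_0}\Big)^2\ge\max\big\{\tfrac14\|f-f_0\|_1^2,\ \tfrac12\|\sqrt f-\sqrt{f_0}\|_2^2\big\}.\tag{3.4}$$

As $F$ is bounded below, Lemma 7.2(a) with $W=0$ and Poincaré's inequality now show that $B(f)\ge c_0\|f-f_0\|_1^2$ for some $c_0>0$ depending on $k$, $S$ and $G$. This gives uniqueness and $\mathfrak c(k,S)>0$.

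Let $k'\to k$ uniformly. Then $\mathcal K'\mathcal Nf/\mathcal{KN}f\to1$ uniformly in $f$ and $x$, and $\log(\mathcal{KN}f/\int\mathcal Nf)$ is uniformly bounded. In both cases of the lemma it follows that $L'-L\to0$ uniformly on the common domain of finiteness. Hence $c_0\|f_0'-f_0\|_1^2\le2\sup|L'-L|\to0$. Each quotient in (2.3) is thus continuous at $k$, and their infimum is upper semicontinuous. □

For $dG=g\,dx$, the integral in (3.2) dominates the first term on the right of (1.3). As in EL, this follows from Cauchy–Schwarz and the inequality $(s-t)^2\le(\frac23t+\frac43s)(t\log(t/s)+s-t)$. So any bound $B(f)\ge c_S\|f-f_S\|_1^2$ implies (1.3). From now on $\nu$, $F$, $u_f$ and $B$ refer to $dG=g\,dx$.

PROOF OF PROPOSITION 2.4. Choose $f_1$ with $\delta(f_1)\le2\mathfrak c(k,S)\|f_1-f_S\|_1^2$. Since $\delta$ is convex, we can mix in a little of $f_S$ to make $f_1$ bounded away from zero. Jensen's inequality gives the descent property (1.13) of EL, and Pinsker's inequality then yields

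$$\delta(f_p)-\delta(f_{p+1})\ge\int f_{p+1}\log(f_{p+1}/f_p)\ge\tfrac12\|f_{p+1}-f_p\|_1^2 .$$

Summing and using Cauchy–Schwarz, we get $\|f_{p+1}-f_1\|_1^2\le2p\,\delta(f_1)$. For the stated $p$ this is at most $\frac14\|f_1-f_S\|_1^2$. □

## 4. The inequality without a floor

In this section we prove Theorem 2.1. Throughout, $h$ is small. For a bounded function $U$, define

$$J_S=\log Se^U-SU\ge0,\qquad q_S=U-S\log Se^U=U-S^2U-SJ_S,\tag{4.1}$$

and define $J_T$ and $q_T$ likewise. We use these with $U=\log F$, in which case $q_S=\log(F/\nu)$.

Fix a smooth $\pi_0\ge0$, compactly supported in $(-1,1)^d$ and even in each coordinate, with $\mathbf E\pi_0(Z)=1$. Define the mollifier

$$P\varphi(y)=\mathbf E[\pi_0(Z)\varphi(y+hZ)].$$

**LEMMA 4.1.** *If $f$ is a pdf with $\delta(f)\le h^2$, then $1-\int\mathcal Nf\le Ch^2$. Also, $\|q_S\|_{C^r}\le Ch$.*

PROOF. By the log-sum inequality, the symmetry of $s_h$ and (2.1),

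$$\int g\log\frac g{\mathcal{KN}f^*}\le\int f^*\log\frac{f^*}{\mathcal Nf^*}=\frac12\iint s_h(y,z)\,(f^*(y)-f^*(z))\log\frac{f^*(y)}{f^*(z)}\le Ch^2 .$$

Since $L_\infty(f)\le L_\infty(f^*)+h^2$, Pinsker's inequality gives, with $\mu=\int\mathcal Nf\le1$,

$$-\log\mu+\tfrac12\|g-\mathcal{KN}f/\mu\|_1^2\le\int g\log\frac g{\mathcal{KN}f}\le Ch^2.$$

This proves the first claim. Taking $f=f_S$, we also get $\|g-\mathcal K\nu\|_1\le Ch$ and $\mathcal K\nu\ge c$. The second claim follows from $e^{q_S}-1=\mathcal K^*((g-\mathcal K\nu)/\mathcal K\nu)$. □

**LEMMA 4.2.** *The function $W=TP\log F$ satisfies*

$$|\log F-W|+|\log f_S-W|+h|\nabla W|\le C,\qquad\|W\|_{H^1(\Omega)}\le C.$$

*If $d\ge3$, then also $\|W\|_\infty\le Ch^{-\gamma}$.*

PROOF. *A global estimate.* By Jensen's inequality,

$$\int f^*q_S=\int f^*\log\mathcal K^*(g/\mathcal K\nu)\ge\int g\log(g/\mathcal K\nu)\ge0.$$

Apply Lemma 7.1(b) with $\chi=f^*$, noting that $V_Sf^*\le Ch^2$. Concavity of the logarithm gives $J_S\ge(1-\theta)J_T$, so we obtain

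$$\int J_S+\int J_T\le Ch^2.\tag{4.2}$$

*A local estimate.* We have $\theta\le f_S\le h^{-d}$, and $F=e^{q_S}\nu\ge\theta/2$. Hence $(1-\theta)TF\le f_S\le3TF$. The identity

$$q_T-q_S=T\log(f_S/TF)+\theta(\mathcal E-T)\log f_S$$

then shows that

$$-\omega\le q_T\le C,\qquad\text{where }\ \omega=\|q_S\|_\infty+Ch^2\log(1/h)\le Ch.$$

Let $y_0\in\Omega$, $h\le\rho\le1$ and $Q_\rho=\{y\in\Omega:|y-y_0|_\infty\le\rho\}$. Apply Lemma 7.1(b) to $T$ and $\chi(y)=e^{-|y-y_0|/\rho}$, for which $V_T\chi/T\chi\le C(h/\rho)^2\chi$. Since $\int(T\chi)J_T=\int\chi\,TJ_T$, this gives

$$\int_{Q_\rho}(J_T+TJ_T)\le C(\omega+h^2\rho^{-2})\rho^d.\tag{4.3}$$

With $\rho=h$ we find that $TJ_T\le C$ everywhere. By Lemma 7.1(c),

$$|W-T^2U|^2+h^2|\nabla W|^2\le C\,TJ_T\le C.\tag{4.4}$$

Since $U=q_T+T^2U+TJ_T$, it follows that $|U-W|\le C$, and then $f_S\asymp TF\asymp e^W$.

By (4.2) and (4.4), $\|\nabla W\|_2\le C$. Jensen's inequality gives $\int W\le C$. The set $\{f_S\ge\frac12\}$ carries at least half the mass of $f_S$, so by Lemmas 4.1 and 7.2(b) it has measure at least $c$. On it $W\ge-C$, and Poincaré's inequality yields $\int W\ge-C$. Thus $\|W\|_{H^1}\le C$.

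*The uniform bound.* Let $d\ge3$ and $\rho_0=h^{1/(d+r)}$. Fix a smooth function supported in $(0,1)^d$, bounded by $\frac12$ in absolute value, with positive integral and vanishing moments of orders $1,\dots,r$. Let $\eta$ be its copy on a subcube of $\Omega$ of side $\rho_0$, with the origin sent to the vertex $y_0$. Then $\int V_S\eta\le Ch^2$, and so $|\int\eta q_S|\le Ch^2$ by Lemma 7.1(a) and (4.2). Taylor's formula and Lemma 4.1 give

$$|q_S(y_0)|\le C(h^2\rho_0^{-d}+h\rho_0^r)\le Ch^2\rho_0^{-d}.$$

Therefore $\omega\le Ch^2\rho_0^{-d}$. By (4.2)–(4.4), the mean of $|\nabla W|^2$ over $Q_\rho$ is at most $C\min\{\rho_0^{-d}+\rho^{-2},\rho^{-d}\}$. By Poincaré's inequality, the means of $W$ over $Q_\rho$ and $Q_{\rho/2}$ differ by at most

$$C\min\{1+\rho\rho_0^{-d/2},\ \rho^{1-d/2}\}.$$

Sum over dyadic $\rho$ between $h$ and $1$, and use $h|\nabla W|\le C$ at the last scale. The result is $|W(y_0)|\le C(\log(1/h)+\rho_0^{1-d/2})\le Ch^{-\gamma}$. □

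For a pdf $f$, put $\varphi=\sqrt{f/f_S}$ and $\psi=P\varphi$. Lemmas 4.2 and 7.2(a), together with (3.3), give

$$\int f_S\{(\varphi-\psi)^2+h^2|\nabla\psi|^2\}\le CB(f)\le C\delta(f).\tag{4.5}$$

**LEMMA 4.3.** *Let $d\ge3$, $t\ge1$ and $m=t^{-\beta}+h^2$. If $\delta=\delta(f)\le h^2$, then*

$$\|f-f_S\|_1\le C\Big(e^t\sqrt\delta/h+\min\big\{m,\sqrt{m\delta/\theta}\big\}\Big),$$

*where $C$ does not depend on $t$, and the minimum is $m$ if $\theta=0$.*

PROOF. Put $\tau=e^t\sqrt\delta/h$. We may assume $0<\tau\le1$. Let $\lambda$ be a median of $\psi$ under Lebesgue measure, and set

$$\zeta_\pm=\min\{1,(\psi-\lambda)_\pm/\tau\},\qquad\eta=\min\{1,W_-/t\}.$$

Then $\|\eta\|_{H^1}\le C/t$. By (4.5), $\int_{W>-t}|\nabla\zeta_\pm|^2\le Ce^t\delta/(h\tau)^2=Ce^{-t}$. The function $(\zeta_\pm-\eta)_+$ vanishes where $W\le-t$, so its gradient has $L^2$ norm at most $C/t$. It also vanishes on half of $\Omega$. Sobolev's inequality therefore gives $\|\zeta_\pm\|_{2d/(d-2)}\le C/t$.

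Consequently $A=\{|\psi-\lambda|\ge\tau\}$ satisfies $|A|^{2/d}\le Ct^{-\beta}$. Lemmas 4.1 and 7.2(b) give $\int_A(f+f_S)\le Cm$. By Cauchy–Schwarz, (3.3) and (3.4),

$$\int_A|f-f_S|\le C\min\big\{m,\sqrt{m\delta/\theta}\big\}.$$

On the complement, (4.5) gives $\int_{A^c}(\sqrt f-\lambda\sqrt{f_S})^2\le C\tau^2$, and so $\int_{A^c}|f-\lambda^2f_S|\le C\tau$. Hence

$$\int_{A^c}|f-f_S|\le C\tau+|\lambda^2-1|\int_{A^c}f_S\le2C\tau+\Big|\int_{A^c}(f-f_S)\Big|.$$

The last term is at most $\int_A|f-f_S|$, because $f$ and $f_S$ are pdfs. □

PROOF OF THEOREM 2.1. By (3.4) and (4.5),

$$\|f-f_S\|_1^2\le CB(f)+C\int f_S(\psi-\mathcal E\psi)^2.\tag{4.6}$$

Let $d\le2$. Lemma 4.2 and the inequality of Trudinger (1967) give $\int e^{2|W|}\le C$, so $f_S$ and $1/f_S$ are bounded in $L^2$. By the inequalities of Hölder and Sobolev,

$$\int f_S(\psi-\mathcal E\psi)^2\le C\|\psi-\mathcal E\psi\|_4^2\le C\|\nabla\psi\|_{4/3}^2\le C\|1/f_S\|_2\int f_S|\nabla\psi|^2\le\frac{CB(f)}{h^2}.$$

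This proves (a).

Let $d\ge3$. The unweighted Poincaré inequality bounds the integral in (4.6) by $Ch^{-2}e^{2\|W\|_\infty}B(f)$. This proves the first claim of (b).

For the second claim, let $\theta>0$ and $t=1+\frac14\log(h^2/\theta)$. Then $\Theta(S)\asymp\theta t^\beta$ and $\Theta(S)\le Ch^2e^{-2t}$. If $t^{-\beta}<h^2$, then $\Theta(S)\le C\exp(-2h^{-(d-2)/2})$. Since $\gamma<(d-2)/2$, the first claim suffices in this case. If $t^{-\beta}\ge h^2$ and $\delta(f)\le h^2$, Lemma 4.3 gives $\|f-f_S\|_1^2\le C\delta(f)/\Theta(S)$. If $\delta(f)>h^2$, the same bound follows from $\|f-f_S\|_1\le2$. □

## 5. Kernels with a small stability constant

Here we prove Theorems 2.2 and 2.5. We first prescribe the minimizer and then construct a kernel that produces it. The prescribed density needs a positive value of

$$\Gamma(F)=2\int\nabla f^*\cdot\nabla\log F-\int(f^*+F)\,|\nabla\log F|^2.$$

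**LEMMA 5.1.** *Let $0\le r\le\infty$.*

(a) *For generic $k\in\mathbb K_r$, the operator $\mathcal K$ is injective on $L^1(\Omega)$.*

(b) *If $f^*$ is nonuniform, a dense subset of $\mathbb K_r$ consists of smooth kernels $k_0$ of finite rank for which there is a positive cosine polynomial $F_0$ with $\mathcal K_0F_0=\mathcal K_0f^*$ and $\Gamma(F_0)>0$.*

PROOF. Polynomial kernels are dense in $\mathbb K_r$, since the normalization can be restored by subtracting a polynomial in $y$. The same holds for kernels that are polynomials in $x$ and $e^{y_1},\dots,e^{y_d}$. All of these have finite rank.

(a) Fix a polynomial $\pi$ and $\varepsilon>0$. The set of $k$ with $\|\mathcal K^*b-\pi\|_\infty<\varepsilon$ for some bounded $b$ is open. To see that it is dense, take $k_0$ of finite rank and a smooth $b\ne0$ with $\int b=0$ and $\mathcal K_0^*b=0$. For $k=k_0+s\,b(x)\pi(y)$ with small $s\ne0$, we have $\mathcal K^*b=s\|b\|_2^2\,\pi$. Intersecting countably many such sets, we find that generically $\mathcal K^*$ has dense range in $C(\Omega)$.

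(b) With the Fisher information $I(F)=\int|\nabla F|^2/F$, we have

$$\Gamma(F)=I(f^*)-I(F)-\int f^*|\nabla\log(F/f^*)|^2.$$

So $\Gamma(f^*)=0$, and the derivative $\Lambda$ of $\Gamma$ at $f^*$, a linear functional on Lipschitz functions, equals $-I'(f^*)$. Convexity of $I$ gives $\Lambda(1-f^*)\ge I(f^*)>0$. Thus $\Lambda$ is not integration against a constant.

Only constants are polynomials both in $y$ and in $e^{y_1},\dots,e^{y_d}$. Hence, for all $k_0$ in one of our two dense classes, $\Lambda$ is not integration against a member of the finite-dimensional space $\mathcal V=\operatorname{span}\{k_0(x,\cdot):x\in\Sigma\}$. There is then a Lipschitz $\zeta\perp\mathcal V$ with $\Lambda(\zeta)>0$. For small $s>0$, the function $f^*+s\zeta$ is positive, has the same image under $\mathcal K_0$ as $f^*$, and has $\Gamma>0$.

Its Fejér means converge uniformly and in $H^1$. Fix a space $\mathcal Z$ of cosine polynomials that is dual to $\mathcal V$ under integration. A Fejér mean of high order, corrected by a small element of $\mathcal Z$, is the required $F_0$. □

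**LEMMA 5.2.** *Let $k_0\in\mathbb K_0$ and $g_0=\mathcal K_0f^*$. Let $b_1\ne0$ be smooth with $\mathcal K_0^*b_1=0$. For a positive continuous pdf $F$, put*

$$\nu=\mathcal N(SF),\qquad R=F/\nu-\mathcal K_0^*(g_0/\mathcal K_0\nu),\qquad\lambda=\int Rf^*.$$

*Suppose that $\lambda>0$ and that*

$$k_1(x,y)=k_0(x,y)+\kappa\,b_1(x)\,\mathcal K_0\nu(x)\,R(y),\qquad\kappa=\Big(\lambda\int b_1^2\,\mathcal K_0\nu\Big)^{-1/2},\tag{5.1}$$

*is positive. Then $k_1\in\mathbb K_0$, its minimizer is $f_S=SF$, and $F$ and $\nu$ are the functions of Lemma 3.1.*

PROOF. The function $b_1$ is orthogonal to the range of $\mathcal K_0$, so $k_1$ is normalized. Since $\int R\nu=0$, we have $\mathcal K_1\nu=\mathcal K_0\nu$. Hence $\mathcal K_1f^*/\mathcal K_1\nu=g_0/\mathcal K_0\nu+\kappa\lambda b_1$, and

$$\mathcal K_1^*\Big(\frac{\mathcal K_1f^*}{\mathcal K_1\nu}\Big)=\mathcal K_0^*\Big(\frac{g_0}{\mathcal K_0\nu}\Big)+\kappa^2\lambda R\int b_1^2\,\mathcal K_0\nu=\frac F\nu.$$

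Thus $SF$ is a fixed point of (3.1). □

We shall test stability along $f_t=f_S(1+t\varphi)$, where $|\varphi|\le\frac12$ and $|t|\le1$. Taylor's formula for the logarithm gives

$$0\le1+tS\varphi-\mathcal N(1+t\varphi)\le3t^2V_S\varphi.\tag{5.2}$$

Suppose that $\mathcal K(\nu S\varphi)=0$. Then $\int f_S\varphi=\int F\,S\varphi=\int(g/\mathcal K\nu)\,\mathcal K(\nu S\varphi)=0$, so $f_t$ is a pdf. Also $u_{f_t}=O(t^2)$. Letting $t\to0$ in (3.2), we obtain

$$\mathfrak c(k,S)\le\frac{3\int F\,V_S\varphi}{(\int f_S|\varphi|)^2}.\tag{5.3}$$

**LEMMA 5.3.** *Let $d\ge3$ and $r<\infty$, and let $k_0$ be as in Lemma 5.1(b). Fix $b_1$ as in Lemma 5.2. Consider a sequence of triples $(h,\theta,D)$ with*

$$D\to\infty,\qquad Dh^\gamma\to0,\qquad\theta\le\vartheta:=h^2e^{-D}D^{\beta/2},\tag{5.4}$$

*and put $m=D^{-\beta}$. Eventually there are kernels $k_1\in\mathbb K_\infty$ of the form (5.1), with $k_1\to k_0$ in $C^r$, and with $\mathcal K_0\nu\to g_0$ and $F/\nu\to1$ uniformly, such that the following hold.*

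(a) *There is $\varphi$ with $|\varphi|\le\frac12$ and*

$$\mathcal K_1(\nu S\varphi)=0,\qquad\int F\,V_S\varphi\le C\vartheta m,\qquad\int f_S|\varphi|\ge cm.$$

(b) *There is a smooth $\chi$ with $\|\chi\|_{C^r}\le C$, $\int\chi\nu=\int\chi f^*=0$ and $\int\chi\nu\,S\varphi\ge cm$.*

PROOF. *The density.* Let $M=\dim\mathcal V+2$. Since $\Gamma(F_0)>0$, we have $F_0\ne f^*$. Fix interior points $y_1,\dots,y_M$ and smooth functions $\chi_0,\dots,\chi_M$ with disjoint supports, such that $\int\chi_0(F_0-f^*)\ne0$ and $\chi_i=1$ near $y_i$ for $i\ge1$.

Fix smooth $\pi_1,\pi_2:\mathbb R^d\to[0,1]$ as follows. The function $\pi_1$ equals 1 for $|z|\le\frac12$ and 0 for $|z|\ge1$. The function $\pi_2$ equals 0 for $2\le|z|\le5$, and equals 1 for $|z|\le1$ and for $|z|\ge6$. With $N=2r+8$, put

$$w_0=\log(1+D^2\pi_1^N)-D(1-\pi_2^N).$$

Thus $e^{w_0}$ has a peak of height about $D^2$, surrounded by a shell on which it equals $e^{-D}$. Write $D^2\pi_1^N=(D^{2/N}\pi_1)^N$ and $D\pi_2^N=(D^{1/N}\pi_2)^N$. The derivatives of $\log(1+s^N)$, $(1+s^N)^{-1}$ and $e^{-s^N}$ are bounded for $s\ge0$, so

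$$|\nabla^jw_0|\le CD\quad(1\le j\le r+4),\qquad|\nabla^je^{-w_0}|\le CDe^D\quad(0\le j\le r).\tag{5.5}$$

Direct differentiation also gives $(1+e^{w_0})|\nabla w_0|^2\le CD^2$.

For a constant $\sigma\in(0,1)$ to be chosen, define $\rho$ by $\rho^{d-2}D^2=\sigma$, and let $w(y)=\sum_{i=1}^Mw_0((y-y_i)/\rho)$. With $C$ independent of $\sigma$,

$$\int(1+e^w)|\nabla w|^2\le C\sigma,\qquad\|e^w-1\|_1\le CD^2\rho^d=C\sigma\rho^2\to0.$$

By the second estimate, the linear system $\mathcal K_0((F_0+\zeta)e^w)=g_0$ has a solution $\zeta\in\mathcal Z$, and $\zeta\to0$. Put $F=(F_0+\zeta)e^w$. This is a smooth positive pdf, and $F\to F_0$ in $L^1$. By the first estimate, $\limsup|\Gamma(F)-\Gamma(F_0)|\le C\sqrt\sigma$. Fix $\sigma$ so small that $\liminf\Gamma(F)>0$.

We now have $\rho^2\asymp D^2\rho^d\asymp m$ and $\vartheta\asymp h^2e^{-D}/\rho$. Moreover, $\varepsilon=hD/\rho$ satisfies

$$\varepsilon^2\rho^{-r}\asymp h^2D^{1/\gamma}=o(h).\tag{5.6}$$

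*The effect of smoothing.* Let $U=\log F$. We claim that

$$\|q_S\|_{C^r}=o(h),\qquad\int(f^*-F)\,q_S=\tfrac16h^2\,\Gamma(F)+o(h^2).\tag{5.7}$$

Let $Z'$ be an independent copy of $Z$, and put $H(s,y)=U(y+sh(Z+Z'))-U(y)$. By (5.5),

$$|\partial_s^i\nabla_y^jH|\le C\varepsilon^i\rho^{-j},\qquad|s|\le1,\quad0\le i\le4,\quad0\le j\le r.$$

By the chain rule, $Q(s,y)=-\mathbf E_Z\log\mathbf E_{Z'}e^{H}$ obeys the same bounds. It is even in $s$, vanishes at $s=0$ and equals $q_T$ at $s=1$. Taylor's formula in $s$ gives

$$\|q_T\|_{C^r}\le C\varepsilon^2\rho^{-r},\qquad q_T=-\tfrac16h^2\,(2\Delta U+|\nabla U|^2)+O(\varepsilon^4).\tag{5.8}$$

Integration by parts and (5.6) prove (5.7) with $q_T$ in place of $q_S$. There are no boundary terms, because the even periodic extension of $U$ is smooth.

To include the floor, put $\xi=\theta/TF$ and write

$$q_S-q_T=-T\log(1-\theta+\xi)+\theta(T-\mathcal E)\log SF.\tag{5.9}$$

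The ratio $TF/F$ lies between positive constants, and its $j$th derivatives are $O(\rho^{-j})$ for $j\le r$. By (5.4) and (5.5),

$$|\nabla^j\xi|\le C\theta De^D\rho^{-j}\le C\varepsilon^2\rho^{-j},\qquad\int\xi\le C\theta(1+e^D\rho^d)=o(h^2).$$

So the first term of (5.9) is $o(h)$ in $C^r$. Its integral against $f^*-F$ is at most $C\int(1+TF)(\theta+\xi)=o(h^2)$ in absolute value. The second term has $C^r$ norm at most $C\theta D\rho^{-r}=o(h^2)$. This proves (5.7).

*The kernel.* Since $\nu=Fe^{-q_S}$ and $\mathcal K_0F=g_0$, we have $\mathcal K_0\nu-g_0=o(h)$ in $C^r$. Hence

$$R=(e^{q_S}-1)-\mathcal K_0^*\big((g_0-\mathcal K_0\nu)/\mathcal K_0\nu\big)$$

is $o(h)$ in $C^r$, while

$$\lambda=\int f^*q_S-\int(g_0-\mathcal K_0\nu)+o(h^2)=\int(f^*-F)\,q_S+o(h^2)\ge ch^2.\tag{5.10}$$

Thus $\kappa=O(1/h)$ and $k_1\to k_0$ in $C^r$. In particular $k_1$ is eventually positive, and Lemma 5.2 applies.

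*The test functions.* Fix a smooth $\varphi_0:\mathbb R^d\to[0,1]$, equal to 1 for $|z|\le3$ and to 0 for $|z|\ge4$. Put $\varphi(y)=\sum_ic_i\varphi_0((y-y_i)/\rho)$. The equation $\mathcal K_1(\nu S\varphi)=0$ imposes at most $M-1$ linear conditions. Choose a solution with $\max_i|c_i|=c_l=\frac12$ for some $l$.

The $l$th peak gives $\int f_S|\varphi|=\int F\,S|\varphi|\ge cm$. The function $\varphi$ varies only in the middle of the shells, where $F\le Ce^{-D}$, and $h=o(\rho)$. Therefore

$$\int F\,V_S\varphi\le\iint F(z)s_h(z,y)(\varphi(y)-\varphi(z))^2\le C(h^2e^{-D}\rho^{d-2}+\theta m)\le C\vartheta m,$$

since $\rho^{d-1}\le\rho^2$. This proves (a).

For (b), take $\chi=\chi_l-\lambda_0\chi_0-\lambda_1$. Because $\nu\to F_0$ in $L^1$, the two orthogonality conditions determine bounded constants $\lambda_0$ and $\lambda_1$. Integrating $\mathcal K_1(\nu S\varphi)=0$ gives $\int\nu S\varphi=0$. So

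$$\int\chi\nu\,S\varphi=(1-\theta)\int\chi_l\,\nu\,T\varphi+O(\theta\rho^d)\ge cm.\qquad\square$$

PROOF OF THEOREM 2.2. By Lemma 3.1, the sets

$$O_i=\{k:\mathfrak c(k,S_j)<a_j/i\text{ for some }j\ge i\}$$

are open. It suffices to show that their closures contain every $k_0$ of Lemma 5.1(b). We may pass to subsequences.

In case (a), let $p$ be the rank of $k_0$. Choose a polynomial $\varphi$ of degree at most $p$ in the first coordinate, with $\|\varphi\|_\infty=\frac12$ and $\mathcal K_0(\nu S\varphi)=0$. Its Lipschitz constant is bounded. Hence $V_S\varphi\le Ch^2$, and $|\varphi|\ge\frac14$ on a set of measure at least $c$. Lemma 4.2 gives $\|\log f_S\|_1\le C$, and so $\int f_S|\varphi|\ge c$ by Jensen's inequality. By (5.3), $\mathfrak c(k_0,S_j)\le Ch_j^2=o(a_j)$.

In case (b) we may assume $a_j=O(h_j^2)$, since otherwise (a) applies along a subsequence. Then $\theta_j=o(h_j^2)$. Let $D'$ be the large root of $h_j^2e^{-D}D^{\beta/2}=\theta_j$, with $D'=\infty$ if $\theta_j=0$. Put

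$$D''=2\log^+(1/a_j)+\log(1/h_j),\qquad D=\min(D',D'').$$

Then (5.4) holds. Lemma 5.3 and (5.3) provide $k_1\to k_0$ with $\mathfrak c(k_1,S_j)\le C\vartheta D^\beta$. If $D=D'$, then $\vartheta D^\beta\le C\Theta(S_j)$. If $D=D''$, then $\vartheta D^\beta\le Ch_j^2e^{-D/2}\le Ch_j^2a_j$. Both bounds are $o(a_j)$. □

PROOF OF THEOREM 2.5. Let $F$ be the standard Cauchy density. All derivatives of $U=\log F$ of positive order are bounded and vanish at infinity. As in (5.8), uniformly on $\mathbb R$,

$$q_T=\tfrac16h^2w+O(h^4),\qquad w(y)=\frac{4-8y^2}{(1+y^2)^2}.$$

Here $\int wF=\frac12$ and $w(0)=4$. Take for $f^*$ a centered normal density with variance so small that $\int wf^*>\frac12$.

Choose $\psi_j\in C_c^\infty(\mathbb R)$, $j\ge2$, spanning a dense subspace of $C_0(\mathbb R)$. Choose nonzero smooth functions $b_j$, $j\ge1$, on $\Sigma$ with zero integrals and disjoint supports. Scale them so that the series in

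$$k_0(x,y)=1+h^3\sum_{j\ge2}b_j(x)\psi_j(y)$$

converges uniformly with all its derivatives. Then $\mathcal K_0^*b_1=0$, and $g_0-\mathcal K_0\nu$ and $R$ are $O(h^2)$. The calculation in (5.10) gives $\lambda\ge ch^2$. So the kernel (5.1) is $1+O(h)$ and has bounded derivatives. For $j\ge2$, $\mathcal K_1^*b_j$ is a nonzero multiple of $\psi_j$, and therefore $\mathcal K_1$ is injective. The proofs of Lemma 5.2 and of (3.2)–(3.3) apply unchanged, and show that $f_S=TF$ is the minimizer.

Now fix $h$. As $|y|\to\infty$, $k_1(x,y)$ converges uniformly in $x$ to a function $k_\infty(x)$. Let $\varphi_0\ne0$ be smooth, odd, bounded by $\frac12$ and supported in $1\le|y|\le2$. Put $\varphi(y)=\varphi_0(y/t)$ and let $t\to\infty$. Then $f=f_S(1+\varphi)$ is a pdf with $\|f-f_S\|_1\asymp t^{-1}$, and $B(f)=O(t^{-3})$ by (5.2). Since $\nu T\varphi$ is odd,

$$\mathcal K_1(\nu T\varphi)=\int(k_1-k_\infty)\,\nu\,T\varphi\,dy=o(t^{-1}).$$

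Hence $u_f=o(t^{-1})$ uniformly, and (3.2) gives $\delta(f)=o(t^{-2})$. □

## 6. Almost sure behavior of $f^n-f_S$

This section contains the proof of Theorem 2.3. We write $S=S_n$ and $dG=g\,dx$.

PROOF OF PARTS (a) AND (b). The inequality $L_n(f^n)\le L_n(1)$ gives $\int\mathcal Nf^n\ge\min k/\max k$, and similarly for $f_S$. So $z=\log(\mathcal{KN}f^n/\mathcal K\nu)$ is bounded in every $C^j$, uniformly in $n$ and the sample. Since $\int z\,dG_n\ge0$, integration by parts in each coordinate, with the boundary terms, gives

$$\delta(f^n)\le\int z\,d(G_n-G)\le C\|z\|_{C^d}\sup_x|G_n(x)-G(x)|.$$

The supremum is $O((\log\log n/n)^{1/2})$ a.s. [Kiefer (1961)]. By (3.2), $\|z\|_2^2\le C\delta(f^n)$. Interpolation gives $\|z\|_{C^d}\le C_\varepsilon\|z\|_2^{1-\varepsilon}$ for every $\varepsilon\in(0,1)$. It follows that

$$\delta(f^n)=O(n^{\varepsilon-1})\quad\text{a.s., for every }\varepsilon>0.$$

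Theorem 2.1(a) now gives (a), and (3.3)–(3.4) give the second bound in (b). Eventually $\delta(f^n)\le n^{-\alpha}h_n^2$, so Lemma 4.3 with $t=\frac\alpha4\log n$ gives the first. □

PROOF OF PART (c). We may assume $\eta_n\ge1/\log n$. Let $x_n$ be the lower bound claimed in (c). Fix $r<\infty$ and $k_0$ as in Lemma 5.1(b). We first construct kernels $k=k^{(n)}\in\mathbb K_\infty$ such that

$$k^{(n)}\to k_0\text{ in }C^r,\qquad\mathbf P_{k^{(n)}}(e_n>x_n)\to1.\tag{6.1}$$

Put $\vartheta=\max(\theta_n,1/n)$, and let $D$ be the large root of $h_n^2e^{-D}D^{\beta/2}=\vartheta$. Then $D\asymp\log n$ and (5.4) holds. Fix nonzero smooth $b_1,b_2$ with disjoint supports and $\mathcal K_0^*b_i=0$. Take $k_1,\varphi,\chi,m$ from Lemma 5.3, and set

$$t=\min\{1,(n\vartheta m)^{-1/2}\},\qquad\tau=\frac1{tm\sqrt{n\eta_n}},$$

$$k(x,y)=k_1(x,y)+\tau\,b_2(x)\,\mathcal K_0\nu(x)\,\chi(y).$$

Then $x_n\asymp\eta_ntm$. Also $\tau\to0$, since $\vartheta\le h_n^2\le n^{-2\alpha}$. Because $\mathcal K_1^*b_2=0$ and $\chi$ is orthogonal to $f^*$ and $\nu$, the kernel $k$ is normalized and has the same $g$, $\mathcal K\nu$ and $\mathcal K^*(g/\mathcal K\nu)$ as $k_1$. It therefore has the same $f_S$ and $F$. Note that $\int b_2\,dG=0$, and that $g$ and $\mathcal K\nu$ converge uniformly to $g_0$.

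All the functions $u_f$ lie in the finite-dimensional space

$$\{\mathcal K_0\zeta/\mathcal K_0\nu:\zeta\in L^1(\Omega)\}+\operatorname{span}(b_1,b_2).$$

This space has a basis converging uniformly to a linearly independent family, because in the limit its first summand, $b_1$ and $b_2$ are orthogonal in $L^2(g_0)$. By Chebyshev's inequality, uniformly over $u$ in this space,

$$\Big|\int u\,d(G_n-G)\Big|+\Big|\int b_2u\,d(G_n-G)\Big|=O_P(n^{-1/2})\|u\|_\infty,$$

and $\int u^2dG_n\ge c\|u\|_\infty^2$ with probability tending to one.

Now let $u=u_{f^n}$. It is bounded above, and $\int\log(1+u)\,dG_n\ge0$. Together with (3.3), this gives

$$B(f^n)+c\int u^2\,dG_n\le\int u\,d(G_n-G).$$

Consequently

$$\|u\|_\infty=O_P(n^{-1/2}),\qquad B(f^n)=O_P(n^{-1}),\qquad\int u\,dG_n=O_P(n^{-1}).\tag{6.2}$$

Applied to $G_n$, (3.3) says that $\int\mathcal{KN}f/\mathcal{KN}f^n\,dG_n\le1$ for every pdf $f$. This is the analogue of the gradient inequality of Lindsay (1983), and it implies

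$$\int\frac{u_f}{1+u}\,dG_n\le\int\frac u{1+u}\,dG_n\le\int u\,dG_n.\tag{6.3}$$

Take the pdfs $f=f_S(1\pm t\varphi)$. By (5.2), Lemma 5.3(a) and $t^2\vartheta m\le1/n$,

$$u_f=\pm\,t\tau\Big(\int\chi\nu\,S\varphi\Big)b_2+O(n^{-1})$$

uniformly. By Lemma 5.3(b), the coefficient of $\pm b_2$ is at least $c(n\eta_n)^{-1/2}$. Using both signs in (6.3), we conclude that

$$\int\frac{b_2}{1+u}\,dG_n=O_P\big(\sqrt{\eta_n/n}\big)=o_P(n^{-1/2}).$$

Expand the denominator and use (6.2) and $g-\mathcal K\nu\to0$. This yields

$$\int b_2\,dG_n=\int b_2\,u\,\mathcal K\nu\,dx+o_P(n^{-1/2}),$$

in which

$$\int b_2\,u\,\mathcal K\nu\,dx=\tau\int b_2^2\,\mathcal K_0\nu\,dx\int\chi\,(\mathcal Nf^n-\nu)\,dy.$$

With $v=f^n/f_S$, we have

$$\|\mathcal Nf^n-\nu\|_1\le2\int F\,\{|Sv-1|+(Sv-\mathcal Nv)\}\le2e_n+2B(f^n).$$

Therefore

$$\Big|\sqrt n\int b_2\,dG_n\Big|\le C\sqrt n\,\tau e_n+o_P(1)\le C\sqrt{\eta_n}\,\frac{e_n}{x_n}+o_P(1).$$

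By the central limit theorem for bounded triangular arrays, $\sqrt n\int b_2\,dG_n$ converges in law to a centered normal variable with variance $\int b_2^2g_0>0$. Since $\eta_n\to0$, this proves (6.1).

It remains to pass to a single kernel. For fixed $n$ and a fixed sample, $e_n$ is continuous in $k$ by Lemma 3.1, and so is the density of the sample. By Fatou's lemma, the sets

$$O_i=\{k\in\mathbb K_\infty:\mathbf P_k(e_n>x_n)>1-1/i\text{ for some }n\ge i\}$$

are open. They are dense by (6.1), since $r$ was arbitrary. On their intersection,

$$\mathbf P_k(e_n>x_n\text{ infinitely often})\ge\limsup_n\mathbf P_k(e_n>x_n)=1.\qquad\square$$

## 7. On the smoothing operators

We collect here the two lemmas used above. The notation is that of (4.1), and statements about $S$ include the case $S=T$.

**LEMMA 7.1.** *Let $U$ be bounded.*

(a) *If $|\eta|\le\frac12$, then $|\int\eta\,q_S|\le2\int J_S+\int V_S\eta$.*

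(b) *Let $\chi$ be positive and continuous, and suppose that $\chi(y)\ge a\,S\chi(z)$ whenever $s_h(z,y)>0$, where $0<a\le1$. Then*

$$\frac a{1+a}\int(S\chi)\,J_S\le-\int\chi\,q_S+2\int\frac{V_S\chi}{S\chi}.$$

(c) *The function $W=TPU$ satisfies $|W-T^2U|+h|\nabla W|\le C(TJ_T+\sqrt{TJ_T})$.*

PROOF. Let $\mathbf E_z$ denote expectation under the density $s_h(z,\cdot)$. If $\xi\ge-1$ is bounded and $\mathbf E_z\xi=0$, the Gibbs variational inequality gives

$$\mathbf E_z(\xi U)\le J_S(z)+\mathbf E_z\{(1+\xi)\log(1+\xi)\}\le J_S(z)+\mathbf E_z\xi^2.\tag{7.1}$$

By (4.1) and the symmetry of $S$, for any bounded $\chi$,

$$\int\chi\,q_S=\int\operatorname{Cov}_z(\chi,U)\,dz-\int(S\chi)\,J_S.\tag{7.2}$$

Part (a) follows on taking $\xi=\pm(\eta-S\eta(z))$. For (b), take $\xi=(1+a)(\chi/S\chi(z)-1)$, which is at least $a^2-1$. Then (7.1) becomes

$$\operatorname{Cov}_z(\chi,U)\le\frac{(S\chi)J_S}{1+a}+(1+a)\frac{V_S\chi}{S\chi},$$

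and we substitute this in (7.2).

For (c), observe that $P\varphi-T\varphi$ and each $h\,\partial_iP\varphi$ have the form

$$\mathbf E[\xi(Z)\varphi(z+hZ)],\qquad\xi\text{ fixed and bounded},\quad\mathbf E\xi(Z)=0.\tag{7.3}$$

Apply (7.1), under the law of $Z$, to small positive and negative multiples of $\xi$. For $0<s\le1$ this gives $|PU-TU|+h|\nabla PU|\le C(J_T/s+s)$. Now apply $T$, use $|\nabla T\varphi|\le T|\nabla\varphi|$, and minimize over $s$. □

**LEMMA 7.2.** *Let $M>0$.*

(a) *If $h|\nabla W|\le M$, then for all $\varphi\in L^2(\Omega)$,*

$$\int e^W\{(\varphi-P\varphi)^2+h^2|\nabla P\varphi|^2\}\le C_M\int e^W\,V_T\varphi.$$

(b) *If $f$ is a pdf with $1-\int\mathcal Nf\le Mh^2$, then for all measurable $A\subset\Omega$,*

$$\int_Af\le C_M\big(|A|^{2/\max(d,3)}+h^2\big).$$

PROOF. By (7.3) and Cauchy–Schwarz, $h^2|\nabla P\varphi|^2\le CV_T\varphi$. Next, with $Z'$ an independent copy of $Z$,

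$$V_T\varphi(z)=\tfrac12\mathbf E\,(\varphi(z+hZ)-\varphi(z+hZ'))^2.$$

Integrate against $e^W$ over a period and substitute $y=z+hZ$. The weight changes by a bounded factor, and the density of $Z'-Z$ is at least $4^{-d}$ on $[-1,1]^d$. Hence

$$\int e^WV_T\varphi\ge c_M\int e^{W(y)}\,\mathbf E\big[\pi_0(Z)(\varphi(y)-\varphi(y+hZ))^2\big]\,dy\ge c_M\int e^W(\varphi-P\varphi)^2.$$

This proves (a).

For (b), note that $(1-\theta)\int V_T\sqrt f\le\int(Sf-\mathcal Nf)\le Mh^2$. Part (a) with $W=0$ gives $\|\sqrt f-P\sqrt f\|_2\le C_Mh$ and $\|P\sqrt f\|_{H^1}\le C_M$. With $d'=\max(d,3)$, Hölder's inequality gives

$$\int_Af\le2|A|^{2/d'}\|P\sqrt f\|_{2d'/(d'-2)}^2+C_Mh^2,$$

and Sobolev's inequality completes the proof. □
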